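# Online Clustering of Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits that serve $n$ users belonging to $m$ unknown clusters. Known efficient algorithms need diverse contexts and well-separated clusters. We give a polynomial-time algorithm that needs neither. The $d$-dimensional contexts may come from an adaptive adversary, provided they are chosen before the next user is drawn. Up to logarithms and a term independent of the horizon $T$, the regret is
$$d\sqrt{mT}+d^{3/4}n^{1/4}\sqrt{mT}+m^2\sqrt{nT}.$$
We prove that this rate is minimax optimal for every fixed $m\ge2$ and long horizons. The proviso is necessary: under the subexponential hardness of Learning with Errors, no polynomial-time algorithm has a bound of this form when contexts may depend on the current user.

## 1 Introduction

A recommendation service typically has many users, sees each of them only a few times, and draws its content from a pool that keeps changing. A single linear bandit for everybody ignores differences in taste. One bandit per user needs more feedback than most users provide. Gentile, Li and Zappella (2014) proposed to learn a partition of the users while serving them, and to share feedback inside each part.

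The theory of their algorithm, CLUB, and of its successors follows one plan: estimate each user's vector well enough to identify the partition, and then run one bandit per cluster. This requires contexts that are random in every direction, with least eigenvalue $\lambda$, and clusters at distance $\gamma$ from one another. The identification phase costs about $nd/(\lambda\gamma^2)$ rounds, where $\lambda\le 1/d$, so the guarantees start only after $d^2$ visits per user. Gentile et al. asked whether the statistical assumptions on contexts can be removed, and whether clusters may be only approximate. They also suspected that the dependence on $\gamma$ was an artifact. Li et al. (2025) weakened the assumptions, but still need a gap and either an eigenvalue condition or smoothing.

This paper answers these questions for polynomial-time algorithms (related work is discussed in Appendix A.5). The answer depends on whether the content on offer is tailored to the current user.

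* If it is not, the eigenvalue, variance, independence and gap assumptions can all be removed. Clusters may be approximate, and users may arrive from any unknown distribution. The leading term in $n$ does not involve $d$ (Theorem 1, Corollary 1).
* The resulting three-term rate is optimal in $n$, $d$ and $T$ (Theorem 2).
* If contexts may depend on the user, there is a computational barrier, even with two actions per round (Theorem 3).

The algorithm never needs an accurate estimate of an individual user. It estimates the *covariance* of the user vectors in a group, which becomes possible much earlier. This covariance determines both what to explore and the metric in which to split the group.

## 2 Learning Model

Each user $i\in V=\{1,\dots,n\}$ has an unknown vector $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. There is an unknown partition of $V$ into at most $m$ *true clusters* $V_1,V_2,\dots$ such that $\|u_i-u_k\|\le\rho$ whenever $i$ and $k$ are in the same cluster. The usual model has $\rho=0$. Nothing is assumed about cluster sizes or distances between clusters.

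Round $t=1,\dots,T$ proceeds as follows.

1. An adversary chooses a finite nonempty set $C_t$ in the unit ball. It may use the vectors $u_i$, private randomness and the whole past, including the learner's past coin flips.
2. A user $i_t$ is drawn uniformly from $V$, independently of the past and of $C_t$.
3. The learner sees $(i_t,C_t)$, selects $\bar x_t\in C_t$, and observes a payoff $a_t\in[-1,1]$. Given everything so far, $a_t$ has mean $u_{i_t}^\top\bar x_t$.

We call such an adversary *user-blind*. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t\Big).$$
When $\rho=0$ and the partition is known, one linear bandit per cluster gives the *reference bound* $\tilde O(d\sqrt{mT})$. One bandit per user gives $\tilde O(d\sqrt{nT})$ (Abbasi-Yadkori et al., 2011).

Throughout, $\tilde O$ hides powers of $\Lambda=\log(8ndT)$, and $\lesssim$ hides absolute constants. We write $\|x\|_A^2=x^\top Ax$. Matrix norms are operator norms.

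## 3 The Algorithm

The algorithm, Variance-CLUB (V-CLUB), is given in Figure 1. It maintains a partition of $V$ into *current clusters*. In every round it selects an action for every current cluster $G$, and adds that action to a matrix $M_G$ whether or not a member of $G$ arrives. Since users arrive at random, all members of $G$ then have the same design matrix, and $nM_G^{-1}b_i$ estimates $u_i$.

We use the following quantities, where $c_1$ and then $c_2$ are sufficiently large absolute constants:
$$\ell=d\Lambda,\qquad \beta=\ell+\sqrt{n\ell},\qquad \kappa^2=\ell+\sqrt{n/\ell},$$
$$\alpha=\frac{\kappa}{\ell\sqrt n},\qquad B=n+\beta\ell,\qquad \tau=c_2\Big(\Lambda^2+\frac{\rho^2T}{n}\Big).$$

For a current cluster $G$ with $M=M_G$, let $z_i=\sqrt n\,M^{-1/2}b_i$ for $i\in G$, and let $\bar z$ be their average. Define
$$\hat S_G=\sum_{i\in G}(z_i-\bar z)(z_i-\bar z)^\top-n\,M^{-1/2}\Big(\sum_{i\in G}D_i\Big)M^{-1/2},\qquad H_G=2\hat S_G+c_1\beta I,$$
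$$w_G=\sqrt n\,M^{-1/2}\bar z,\qquad s_G(x)^2=x^\top M^{-1/2}H_GM^{-1/2}x,\qquad r_G^2=\tau\,(\operatorname{tr}H_G+B).$$
Here $w_G$ estimates the average user in $G$, and $\hat S_G$ is the scatter of the individual estimates with its noise floor removed. The matrix $H_G$ is an upper confidence bound on the true scatter.

> **Figure 1: V-CLUB.**
>
> **Input:** $T$, $\rho$, and an exploration parameter $\varepsilon>0$.
>
> **Init:** One current cluster $V$ with $M_V=I$. For all $i$, $b_i=0\in\mathbb R^d$ and $D_i=0\in\mathbb R^{d\times d}$.
>
> **For** $t=1,\dots,T$:
>
> 1. *Split.* In each current cluster $G$, join $i$ and $k$ by an edge if $\|z_i-z_k\|_{H_G}^2\le r_G^2$. If the graph is disconnected, replace $G$ by its components, each inheriting $M_G$. Repeat until nothing changes.
> 2. *Select.* For each current cluster $G$:
>    * If some $x\in C_t$ has $\|x\|_{M_G^{-1}}>\alpha$, set $x_G=x$ and $\omega_G=\alpha/\|x\|_{M_G^{-1}}$. Call this a *warm-up* round for $G$.
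>    * Otherwise set $\omega_G=1$. Let $\hat x$ maximize $w_G^\top x$ over $C_t$, and put $\Delta(x)=w_G^\top(\hat x-x)$. Let $\check x$ maximize $s_G(x)^2/(\varepsilon+\Delta(x))$ over $C_t$. Set $x_G=\check x$ with probability $\varepsilon/(\varepsilon+\Delta(\check x))$, and $x_G=\hat x$ otherwise.
> 3. *Serve.* Recommend $x_G$ for the cluster $G\ni i_t$, and observe $a_t$.
> 4. *Update.* For every $G$, let $\tilde x_G=\omega_Gx_G$ and add $\tilde x_G\tilde x_G^\top$ to $M_G$. For $G\ni i_t$, add $\omega_Ga_t\tilde x_G$ to $b_{i_t}$, and add $(\omega_Ga_t)^2\tilde x_G\tilde x_G^\top$ to $D_{i_t}$.

### 3.1 Implementation

With $m_t$ current clusters, a direct pass through the four steps takes
$$O\big(n^2d+nd^2+m_t(d^3+|C_t|d^2)\big)$$
arithmetic operations. There is one pass per round, plus one repetition of Step 1 for each of the fewer than $n$ splits. The analysis shows that $m_t\le m$ for all $t$ with probability at least $1-1/T$.

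### 3.2 Regret Analysis

All proofs are in the appendix.

**Theorem 1.** *Let $m\le d$ and $\Psi=m^4(n+\rho^2T)+md(d+\sqrt{nd})$. Against every user-blind adversary, and for every $\varepsilon>0$, V-CLUB satisfies*
$$\mathbb E R_T\le(3\varepsilon+\rho)T+\tilde O\Big(\Psi/\varepsilon+\min\{nd^2,\,d^{7/2}\sqrt n\}\Big).$$
*In particular, $\varepsilon=\sqrt{\Psi/T}$ gives*
$$\mathbb E R_T=\tilde O\Big(d\sqrt{mT}+d^{3/4}n^{1/4}\sqrt{mT}+m^2\sqrt{nT}+m^2\rho T+\min\{nd^2,\,d^{7/2}\sqrt n\}\Big).\tag{1}$$
*If $m>d$, then (1) still holds after padding all vectors with zeros to dimension $m$.*

**Corollary 1.** *Suppose that $i_t$ is drawn from an arbitrary unknown distribution on $V$, independently of the past and of $C_t$. Then some polynomial-time algorithm satisfies (1).*

**Remark 1.** The first term of (1) is the reference bound. The second pays for finding the directions in which users differ, and the third for assigning users to clusters. Note that $d^{3/4}n^{1/4}\le d^{3/2}+\sqrt n$ and $d^{7/2}\sqrt n\le d^7+n$. Hence, for $\rho=0$, the average regret is at most $\delta$ after $\tilde O\big((m^4n+\mathrm{poly}(d,m))/\delta^2\big)$ rounds. In a large population, the number of visits needed per user does not grow polynomially with $d$, and can be far below $d$.

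**Remark 2.** The bound is uniform over instances. On a fixed, well-separated instance with diverse contexts, the earlier bounds have no $\sqrt{nT}$ term and can be smaller as $T\to\infty$. The next section shows that a uniform bound must contain this term.

## 4 Lower Bounds

The first lower bound applies to all learners, efficient or not.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $n\ge m\ge2$ and $T\ge Cn^3d^4$. For every learner there are an instance with $\rho=0$ and at most $m$ clusters, and a user-blind adversary, such that*
$$\mathbb E R_T\gtrsim d\sqrt{mT}+d^{3/4}n^{1/4}\sqrt{T/\Lambda}+\sqrt{nT}.$$

For fixed $m\ge 2$ and such $T$, the minimax regret is therefore
$$\tilde\Theta\big((d+d^{3/4}n^{1/4}+\sqrt n)\sqrt T\big),$$
and it is attained in polynomial time. The middle term dominates when $d\le n\le d^3$.

The second lower bound concerns contexts that depend on the user. It uses the subexponential hardness of Learning with Errors (Regev, 2005).

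**Assumption (LWE).** Let $q$ be the least power of two that is at least $k^3$, and let $s$ be uniform in $\mathbb Z_q^k$. An LWE sample is $(y,\,y^\top s+e \bmod q)$, where $y$ is uniform in $\mathbb Z_q^k$ and $e$ is a rounded $N(0,k^2)$ variable. For every $\eta>0$, no randomized algorithm running in time $2^{k^{1-\eta}}$ distinguishes a stream of LWE samples from a uniform stream with advantage $1/k$ for all large $k$.

**Theorem 3.** *Assume LWE. Fix $\gamma\in(0,1)$, integers $a\ge1$ and $b\ge a+4$, and a randomized polynomial-time learner. For infinitely many $d$ there is an instance with $n=d^a$, $T=d^b$, $\rho=0$ and $m\le(\log d)^\gamma$ on which*
$$\mathbb E R_T\ge\exp\big((\log d)^{1-\gamma}\big)\sqrt{nT}.$$
*In this instance $|C_t|=2$, the pairs $(i_t,C_t)$ are i.i.d., and $i_t$ is uniform.*

**Remark 3.** Taking $a$ and then $b$ large rules out every bound of the form
$$\mathrm{poly}(m,\Lambda)\sqrt{nT}+\mathrm{poly}(d,m)\sqrt T+\mathrm{poly}(n,d).$$
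The obstacle is computational. With two actions, SquareCB (Foster and Rakhlin, 2020), run with exponential weights over a cover of all clustered models, has regret $\tilde O(\sqrt{(n+md)T})$ in exponential time.

## A Appendix

We use Freedman's inequality in the following form (Tropp, 2011, Theorem 1.2). Let $X_t$ be a martingale of symmetric $k\times k$ matrices with $X_0=0$ and increments of norm at most $R$. Fix $v,x>0$. With probability at least $1-2ke^{-x}$,
$$\|X_t\|\le2\sqrt{vx}+2Rx$$
at all times $t$ at which the predictable quadratic variation has norm at most $v$. Martingales in $\mathbb R^d$ are covered by the usual dilation, with $k=d+1$.

### A.1 Proof of Theorem 1

The definitions give $\alpha\le1$, $1\le\kappa^2\le\beta$, and $\beta\kappa^2=\beta\ell+\sqrt{n\ell}+n\le2B$.

The first lemma says that the squared norm of the noise, which can be of order $n$, stays within $O(\beta)$ of its diagonal part.

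**Lemma 1.** *Let $\zeta_t$ be martingale differences in dimension at most $n$. Suppose that $\|\zeta_t\|_1\le2\sqrt n$, and that $c^\top\zeta_t$ has conditional variance at most $\|c\|^2$ for all $c$. Let $g_t$ be predictable, with $|g_t|\le2\alpha$ and $\sum_tg_t^2\le4$. Put $N_t=\sum_{s\le t}g_s\zeta_s$. Fix a unit vector $c$ and a constant $A\ge1$. With probability $1-O(ne^{-A\ell})$, for all $t$,*
$$|c^\top N_t|\le C_A\kappa,\qquad\Big|\,\|N_t\|^2-\sum_{s\le t}g_s^2\|\zeta_s\|^2\Big|\le C_A\beta,$$
*where $C_A$ depends only on $A$.*

*Proof.* The martingale $c^\top N_t$ has variation at most $4$ and increments at most $4\alpha\sqrt n=4\kappa/\ell$. Freedman's inequality with $x=A\ell$ gives $|c^\top N_t|\le C\kappa$. Applying this also to the coordinate vectors gives $\|N_t\|_\infty\le C\kappa$.

The second quantity is the absolute value of the martingale $X_t=2\sum_{s\le t}g_sN_{s-1}^\top\zeta_s$. Stop it as soon as $\|N_t\|_\infty>C\kappa$ or $|X_t|>K\beta$. Before stopping, $\|N_t\|^2\le16n+K\beta$. The stopped martingale therefore has variation at most $16(16n+K\beta)$, and increments at most $8C\alpha\kappa\sqrt n=8C\kappa^2/\ell$.

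Freedman's inequality bounds it by $C'(\sqrt{(n+K\beta)\ell}+\kappa^2)\le C''(1+\sqrt K)\beta$, where $C''$ does not depend on $K$. For large $K$ this is below $K\beta$, so the process never stops. ∎

Let $G$ be a union of true clusters. Call $G$ *intact* at round $t$ if it was contained in one current cluster during Steps 2–4 of every earlier round. Its members then share a sequence $\tilde x_1,\dots,\tilde x_{t-1}$ and the matrix $M=I+\sum_{s<t}\tilde x_s\tilde x_s^\top\preceq TI$. If $G$ is a current cluster at some moment of Step 1 in round $t$, then it is intact and $M=M_G$.

Let $\mathbb E_s$ condition on the past, on $C_s$ and on all selections of Step 2 in round $s$, but not on $i_s$. For $i\in G$, with $\omega_s$ the weight used for $G$, put
$$Y_{s,i}=\mathbf 1\{i_s=i\}\,\omega_sa_s,\qquad \zeta_{s,i}=\sqrt n\,(Y_{s,i}-\mathbb E_sY_{s,i}).$$
Because the adversary is user-blind, $\mathbb E_sY_{s,i}=u_i^\top\tilde x_s/n$ and $\mathbb E_sY_{s,i}^2\le1/n$. At most one coordinate of $Y_s$ is nonzero. Hence $\zeta_s=(\zeta_{s,i})_{i\in G}$ satisfies the hypotheses of Lemma 1. Since $b_i=\sum_{s<t}Y_{s,i}\tilde x_s$,
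$$z_i=\mu_i+\xi_i-\frac{M^{-1/2}u_i}{\sqrt n},\qquad\text{where}\quad \mu_i=\frac{M^{1/2}u_i}{\sqrt n},\quad \xi_i=M^{-1/2}\sum_{s<t}\zeta_{s,i}\tilde x_s.\tag{2}$$

Let $\mathcal U_G\subseteq\mathbb R^G$ be spanned by the all-ones vector and the vectors $(u_i^\top v)_{i\in G}$ for $v\in\mathbb R^d$. This subspace is deterministic and has dimension at most $d+1$.

**Lemma 2.** *With probability at least $1-1/T$, the following hold for every round $t\le T$ and every intact $G$.*

1. *$\|\sum_{i\in G}c_i\xi_i\|\lesssim\kappa\|c\|$ for all $c\in\mathcal U_G$, and $\|\xi_i\|\lesssim\kappa$ for all $i\in G$.*
2. *$\big\|\sum_{i\in G}\big(\xi_i\xi_i^\top-nM^{-1/2}D_iM^{-1/2}\big)\big\|\lesssim\beta$.*
3. *$|\xi_i^\top(\mu_k-\mu_{k'})|\lesssim\Lambda(\|\mu_k-\mu_{k'}\|+1)$ for all $i,k,k'\in G$.*

*Proof.* Fix $G$. Set $\tilde x_s=0$ and $\zeta_s=0$ once $G$ has been divided, and write $M_s=I+\sum_{s'\le s}\tilde x_{s'}\tilde x_{s'}^\top$. Let $\mathcal N$ be a $1/(8\sqrt T)$-net of the unit ball of $\mathbb R^d$, of size $e^{O(\ell)}$. For $v\in\mathcal N$, define
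$$g_s=v^\top\tilde x_s\,\mathbf 1\{\|v\|_{M_s}\le2\}.$$
This sequence is predictable and $\sum_s g_s^2\le4$. Also $|g_s|\le2\alpha$, because $\|\tilde x_s\|_{M_{s-1}^{-1}}\le\alpha$.

Apply Lemma 1 to every $G$, every $v\in\mathcal N$, and every $c$ that is a coordinate vector or lies in a $1/2$-net of the unit sphere of $\mathcal U_G$. There are at most $2^m|\mathcal N|(n+5^{d+1})=e^{O(\ell)}$ choices, since $m\le d$. A large constant $A$ makes the total failure probability at most $1/(2T)$.

Suppose that $G$ is intact at round $t$ and that $y=M^{1/2}v$ has norm at most $2$. Then $N_{t-1}=(y^\top\xi_i)_{i\in G}$. As $\|Y_s\|_1\le1$ and $\|\mathbb E_sY_s\|_\infty\le1/n$, we have $\big|\|\zeta_s\|^2-n\|Y_s\|^2\big|\le3$. Therefore
$$\Big|\sum_{s<t}g_s^2\|\zeta_s\|^2-n\sum_{i\in G}v^\top D_iv\Big|\le12.$$
So the linear forms in item 1 and the quadratic form in item 2 obey the stated bounds at $y$. Since $I\preceq M\preceq TI$, every unit vector is within $1/8$ of such a $y$. The standard net bound for operator norms gives items 1 and 2.

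For item 3, let $\tilde x_s$ be the sequence of user $i$. Then
$$\xi_i^\top(\mu_k-\mu_{k'})=n^{-1/2}\sum_{s<t}\zeta_{s,i}(u_k-u_{k'})^\top\tilde x_s.$$
This martingale depends only on $(i,k,k')$. Its increments are at most $4$, and its variation is at most $\|\mu_k-\mu_{k'}\|^2\le4T$. Apply Freedman's inequality with $x=O(\Lambda)$ to each triple and each variation level $1,2,4,\dots$ up to $8T$. ∎

Let $\mathcal E_t$ be the event that these conclusions hold in rounds $1,\dots,t$. It is determined before round $t$. Lemmas 3–5 are stated on $\mathcal E_t$. With $\bar\mu$ the average of the $\mu_i$ over $G$, define the true scatter
$$S=\sum_{i\in G}(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top=\frac1{2|G|}\sum_{i,k\in G}(\mu_i-\mu_k)(\mu_i-\mu_k)^\top.\tag{3}$$
Put $\tilde\rho^2=\rho^2T/n$. Users in the same true cluster have $\|\mu_i-\mu_k\|\le\tilde\rho$.

**Lemma 3.** *Let $G$ be a current cluster that is a union of true clusters, and write $H=H_G$ and $r=r_G$. Then*
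$$S\preceq\sum_{i\in G}(\mu_i-\bar z)(\mu_i-\bar z)^\top\preceq H\preceq3S+2c_1\beta I,\tag{4}$$
*and $\|z_i-\mu_i\|_H\le r/3$ for all $i\in G$. Every true cluster in $G$ is a clique of the graph in Step 1.*

*Proof.* Fix a unit vector $y$ and let $h^2=y^\top Sy$. Let $e=(y^\top\xi_i)_{i\in G}$, with average $\bar e$. Let $c$ be the vector $\big(y^\top(z_i-\xi_i)\big)_{i\in G}$ minus its average. By (2), $c\in\mathcal U_G$ and $|\|c\|-h|\le1$. Moreover,
$$\sum_{i\in G}\big(y^\top(z_i-\bar z)\big)^2=\|c\|^2+2c^\top e-|G|\bar e^2+\|e\|^2.$$
Item 1 of Lemma 2 gives $|c^\top e|\lesssim\kappa(h+1)$ and $|G|\bar e^2\lesssim\kappa^2$. By item 2, $\|e\|^2$ is within $O(\beta)$ of the term subtracted in $y^\top\hat S_Gy$. Thus
$$|y^\top\hat S_Gy-h^2|\le O(\kappa h+\beta)\le h^2/2+O(\beta).$$
The second matrix in (4) equals $S+|G|(\bar\mu-\bar z)(\bar\mu-\bar z)^\top$. By (2) and item 1, $|G|\|\bar\mu-\bar z\|^2\lesssim\kappa^2\le\beta$. So (4) holds when $c_1$ is large.

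By (3) and item 3, $\xi_i^\top S\xi_i\lesssim\Lambda^2(\operatorname{tr}S+n)$. By item 1, $\beta\|\xi_i\|^2\lesssim\beta\kappa^2\le2B$. The last term of $z_i$ in (2) has squared $H$-norm at most $\operatorname{tr}H$. Together with (4), these bounds give
$$\|z_i-\mu_i\|_H^2\lesssim\Lambda^2(\operatorname{tr}H+B).$$
Within a true cluster, $\|\mu_i-\mu_k\|_H^2\le\tilde\rho^2\operatorname{tr}H$. Both quantities are at most $r^2/9$ when $c_2$ is large. The triangle inequality gives the last claim. ∎

By induction over the splits, on $\mathcal E_t$ every current cluster up to round $t$ is a union of true clusters. Next we show that a cluster which survives Step 1 is nearly homogeneous. Let $\Gamma=\tau m^3n+B$, and let $n_i$ be the size of the true cluster of user $i$.

**Lemma 4.** *If $G$ is a current cluster at the end of Step 1, then for all $i,k\in G$,*
$$\|\mu_i-\mu_k\|^2\lesssim\tilde\rho^2+m\sqrt{\tau\Gamma}\,\big(n_i^{-1/2}+n_k^{-1/2}\big).$$

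*Proof.* The graph on $G$ is connected and is covered by at most $m$ cliques. A shortest path from $i$ to $k$ thus has at most $2m-1$ edges. By Lemma 3, the vector $\delta=\mu_i-\mu_k$ satisfies $\|\delta\|_H\le2mr$.

Suppose that $\|\delta\|>4\tilde\rho$, so that $i$ and $k$ lie in different true clusters. For any $i'$ in the cluster of $i$ and $k'$ in the cluster of $k$,
$$\delta^\top(\mu_{i'}-\mu_{k'})\ge\|\delta\|^2-2\tilde\rho\|\delta\|\ge\|\delta\|^2/2.$$
Such a pair contributes at least $\|\delta\|^4/8$ to $\delta^\top S\delta=\sum_{l\in G}(\delta^\top(\mu_l-\bar\mu))^2$. There are $\min\{n_i,n_k\}$ disjoint pairs, and $\delta^\top S\delta\le\|\delta\|_H^2\le4m^2r^2$. In all cases, therefore,
$$\|\mu_i-\mu_k\|^2\le16\tilde\rho^2+6mr\big(n_i^{-1/2}+n_k^{-1/2}\big).\tag{5}$$

It remains to bound $r$. We have $\sum_{i\in V}n_i^{-1/2}=\sum_j\sqrt{|V_j|}\le\sqrt{mn}$. Inserting (5) into (3) gives $\operatorname{tr}S\lesssim n\tilde\rho^2+m^{3/2}\sqrt n\,r$. By (4),
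$$r^2\lesssim\tau(\operatorname{tr}S+B)\lesssim\tau\big(n\tau+m^{3/2}\sqrt n\,r+B\big).$$
Solving this inequality gives $r^2\lesssim\tau\Gamma$. Substitute into (5). ∎

**Lemma 5.** *Let $G$ be a current cluster in Step 2, made of $m_G$ true clusters, and suppose that the round is not a warm-up round for $G$. Taking expectations over the draw of $x_G$,*
$$\frac1n\sum_{i\in G}\mathbb E\Big[\max_{x\in C_t}u_i^\top x-u_i^\top x_G\Big]\le(3\varepsilon+\rho)\frac{|G|}n+\frac{m_G}{2\varepsilon}\,\mathbb E\,s_G(x_G)^2.$$

*Proof.* For $V_j\subseteq G$, let $\pi_j=|V_j|/n$ and let $\theta_j$ be the average of the $u_i$ over $V_j$. Let $x_j$ maximize $\theta_j^\top x$ over $C_t$, and put $e_j(x)=(\theta_j-w_G)^\top x$. Since $u_i-w_G=\sqrt nM^{-1/2}(\mu_i-\bar z)$, Jensen's inequality and (4) give
$$\sum_j\pi_je_j(x)^2\le s_G(x)^2\qquad\text{for all }x.$$
As $\|u_i-\theta_j\|\le\rho$ on $V_j$, the left side of the lemma is at most
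$$\sum_j\pi_j\Big(\rho+\big[e_j(x_j)-\Delta(x_j)\big]+\mathbb E\Delta(x_G)-\mathbb Ee_j(x_G)\Big).$$

The sampling rule gives $\mathbb E\Delta(x_G)\le\varepsilon$. By the inequality $e\le y+e^2/(4y)$ with $y=\varepsilon+\Delta(x_j)$, and by the choice of $\check x$,
$$\pi_j\big[e_j(x_j)-\Delta(x_j)\big]\le\pi_j\varepsilon+\frac{s_G(\check x)^2}{4(\varepsilon+\Delta(\check x))}\le\pi_j\varepsilon+\frac{\mathbb E\,s_G(x_G)^2}{4\varepsilon}.$$
The same inequality with $y=\varepsilon$ gives $-\sum_j\pi_je_j(x_G)\le\varepsilon|G|/n+s_G(x_G)^2/(4\varepsilon)$. Add these bounds and use $m_G+1\le2m_G$. ∎

*Proof of Theorem 1.* Fix a true cluster $V_j$, and consider only the rounds in which $\mathcal E_t$ holds. They form an initial segment. Let $G_t\supseteq V_j$ be the current cluster in Step 2, and let $\tilde x_t$ be its update vector. The sets $G_t$ are nested.

By the elliptical potential lemma (Abbasi-Yadkori et al., 2011), and since each term is at most $\alpha^2\le1$,
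$$\sum_t\|\tilde x_t\|^2_{M_{G_t}^{-1}}\le2d\log(1+T)\le2\ell.$$
A warm-up round contributes $\alpha^2$ to this sum. So the number of warm-up rounds is at most
$$2\ell/\alpha^2=2n\ell^3/\kappa^2\le2\min\{n\ell^2,\ \ell^{7/2}\sqrt n\}.$$

By (3) and (4),
$$s_{G_t}(\tilde x_t)^2\le3q_t+2c_1\beta\|\tilde x_t\|^2_{M_{G_t}^{-1}},\qquad q_t=\frac1{2n|G_t|}\sum_{i,k\in G_t}\big((u_i-u_k)^\top\tilde x_t\big)^2.$$
To sum the $q_t$, fix a power of two $N$ and consider the rounds with $N/2<|G_t|\le N$. Let $G^\circ$ be the cluster in the first of them, so that $2|G_t|\ge|G^\circ|$ in all of them. For $i,k\in G^\circ$, let $t^\circ$ be the last of these rounds with $i,k\in G_t$. Then
$$\frac1n\sum_{t\le t^\circ}\big((u_i-u_k)^\top\tilde x_t\big)^2\le\|\mu_i-\mu_k\|^2+\frac4n,$$
where $\mu_i,\mu_k$ are those of round $t^\circ$. Apply Lemma 4, sum over $i,k\in G^\circ$, and divide by $|G^\circ|$. These rounds contribute
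$$\sum_t q_t\lesssim n\tilde\rho^2+m^{3/2}\sqrt{n\tau\Gamma}+1\lesssim\Gamma.$$
There are $O(\Lambda)$ values of $N$, and $\beta\ell\le\Gamma$. Hence $\sum_ts_{G_t}(\tilde x_t)^2\lesssim\Lambda\Gamma$.

Given the past and $C_t$, the expected regret of round $t$ is the sum over current clusters of the left side of Lemma 5. A cluster in a warm-up round contributes at most $2|G|/n$ instead. We absorb the factor $m_G$ by charging $s_G(x_G)^2$ once to each true cluster in $G$. Rounds outside $\mathcal E_t$ cost at most $2T\cdot(1/T)$ in expectation. Altogether,
$$\mathbb ER_T\le(3\varepsilon+\rho)T+O(m\Lambda\Gamma/\varepsilon)+4\ell/\alpha^2+2.$$
Since $m\Gamma=\tilde O(\Psi)$, this proves the theorem for $m\le d$.

Now let $m>d$. We may assume $m\le n$. We may also assume $T\ge n$, since otherwise $R_T\le2T\le2\sqrt{nT}$. After replacing $d$ by $m$, each term of (1) that involves $d$ is at most $m^2\sqrt{nT}$. ∎

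### A.2 Proof of Corollary 1

Assume $T\ge n$, and let $p$ be the arrival distribution. After one arbitrary round, use epochs of lengths $N=1,2,4,\dots$. At the start of an epoch, let $\hat p$ be the frequencies in the preceding $N$ rounds. By Bernstein's inequality, with probability $1-T^{-2}$,
$$|\hat p_i-p_i|\lesssim\sqrt{\hat p_i\Lambda/N}+\Lambda/N\qquad\text{for all }i.$$
Serve the users with $\hat p_i<C\Lambda/N$ arbitrarily, at expected cost $O(n\Lambda)$. Group the others into $O(\Lambda)$ buckets $U=\{i:\pi\le\hat p_i<2\pi\}$, where $\pi$ is a power of two.

Fix a bucket of size $n'$. For large $C$, its users satisfy $|p_i/\hat p_i-1|\le\eta$, where $\eta=O(\sqrt{\Lambda/(N\pi)})\le1/2$. With probability $1-T^{-2}$ the bucket receives at most $T'=\lceil6Nn'\pi\rceil$ rounds. Run a fresh copy of V-CLUB on these rounds, with horizon $T'$ and diameter $\rho+2\eta$. Report the payoff of user $i$ with probability $f_i=\pi/(3\hat p_i)\in(1/6,1/3]$, and report $0$ otherwise.

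Put
$$c_i=\frac{n'p_if_i}{p(U)}=\frac{n'\pi}{3p(U)}\cdot\frac{p_i}{\hat p_i}.$$
The first factor is at most $2/3$, so $c_i\le1$ and $|c_i-c_k|\le2\eta$. When the reported payoff is $0$, the update of V-CLUB does not depend on the identity of the user. The copy therefore evolves exactly as if users were uniform on $U$ and the payoff of user $i$ were kept with probability $c_i$.

This is an instance of Section 2 with vectors $c_iu_i$ and diameter $\rho+2\eta$. Its adversary simulates the unreported events privately, and fills unused rounds with $C_t=\{0\}$. Since $f_i>1/6$, the true expected regret on $U$ is at most six times the expected regret in this instance. Finally, $\eta T'\lesssim\sqrt{\Lambda n'T'}$ and $T'\lesssim T$. Summing (1) over the $O(\Lambda^2)$ copies proves the corollary. ∎

### A.3 Proof of Theorem 2

Apart from the notation of Section 2, symbols in this subsection and the next are local. We begin with a standard Assouad argument.

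**Lemma 6.** *Let $\chi$ be a uniform vector of signs. In each round a set $I_t$ of $s$ coordinates is revealed. The sets are i.i.d. and independent of $\chi$, and each coordinate belongs to $I_t$ with probability at most $\pi$. The learner picks signs $(y_k)_{k\in I_t}$ and receives a $\pm1$ payoff with mean $\Delta\sum_{k\in I_t}\chi_ky_k$. If $\Delta=1/(4\sqrt{\pi T})$ and $s\Delta\le1/2$, then the expected regret is at least $s\Delta T/2$.*

*Proof.* Flipping $\chi_k$ changes the mean by $2\Delta$ when $k\in I_t$, and changes nothing otherwise. The divergence between the two laws of the history is thus at most $6\Delta^2\pi T=3/8$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each chosen sign is therefore wrong with probability at least $1/4$, and a wrong sign costs $2\Delta$. ∎

**The outer terms.** Take $m$ clusters of nearly equal size, $C_t=\{\pm d^{-1/2}\}^d$, and cluster vectors $\Delta\sqrt d\,\chi_j$ with $\chi_j\in\{\pm1\}^d$. Lemma 6 with $s=d$ and $\pi=2/m$ gives regret $\gtrsim d\sqrt{mT}$.

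Next take $C_t=\{\pm e_1\}$ and $u_i=\Delta\chi_ie_1$, which has at most two clusters. Lemma 6 with $s=1$ and $\pi=1/n$ gives regret $\gtrsim\sqrt{nT}$.

**The middle term.** Let $K'$ and then $K$ be large absolute constants. We may assume that $d$ exceeds a large constant and that $n\ge K^2\Lambda^2d$, since otherwise the outer terms dominate. Put
$$\sigma^2=\frac{\sqrt{nd}}{K\Lambda T},\qquad \Delta=2\sigma\sqrt d,\qquad R=K'\sqrt{\frac{T\Lambda}n},\qquad w=\frac1{4\sigma^2}\le\frac Td.$$
Since $\Delta^2T\lesssim d\sqrt{nd}$ and $w\gtrsim T/\sqrt{nd}$, the condition $T\ge Cn^3d^4$ ensures
$$\Delta\le\tfrac12,\qquad2\Delta^2T\le R,\qquad6n\Delta^2TR+4\Delta T\le w,\qquad(n+d)\Lambda^2\le T.\tag{6}$$

Draw $v$ from $N(0,\sigma^2I)$ conditioned on $\|v\|\le\Delta$. Draw independent uniform signs $\chi_i$, and set $u_i=\chi_iv$. Payoffs are $\pm1$. It suffices to bound the average regret of a deterministic learner.

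The adversary withholds the directions that have been played most. Let $A_t=\sum_{s\le t}\bar x_s\bar x_s^\top$. Let $P_t$ project onto the orthogonal complement of the top $\lfloor d/8\rfloor$ eigenvectors of $A_{t-1}$. Let $C_t$ be a $1/2$-net of the unit sphere of the range of $P_t$. These sets depend only on past actions.

The range of $P_t$ is invariant under $A_{t-1}$, the eigenvalues on it are at most $8T/d$, and round $t$ changes the matrix only on this range. By induction,
$$\|A_t\|\le8T/d+1\le9T/d.\tag{7}$$

Define $b_{i,t}=\sum_{s\le t:\,i_s=i}a_s\bar x_s$ and $W_t=\sum_ib_{i,t}b_{i,t}^\top-A_t$. Call time $t$ *regular* if $\|W_t\|\le w$ and $\max_i\|b_{i,t}\|\le R$.

**Claim 1.** *At a regular time, the posterior satisfies $\mathbb E[vv^\top]\preceq2\sigma^2I$. For every user and unit action, the posterior mean of the next payoff is at most $4\sigma^2R$ in absolute value.*

*Proof.* Let $f_i(v)=\sum_{s\le t:\,i_s=i}a_s\operatorname{artanh}(v^\top\bar x_s)$. Use $1\pm z=\sqrt{1-z^2}\,e^{\pm\operatorname{artanh}z}$ and sum over the signs. The posterior density on the ball $\|v\|\le\Delta$ is proportional to
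$$e^{-\|v\|^2/(2\sigma^2)}\prod_{s\le t}\sqrt{1-(v^\top\bar x_s)^2}\;\prod_i\cosh f_i(v).$$
Given $v$ as well, $\chi_i$ has mean $\tanh f_i(v)$.

On this ball, $\|\nabla f_i-b_{i,t}\|\le2\Delta^2T\le R$ and $\sum_i\|\nabla^2f_i\|\le4\Delta T$. The Hessian of the log-density is therefore at most
$$-\frac I{\sigma^2}-A_t+\sum_i\nabla f_i\nabla f_i^\top+4\Delta TI\ \preceq\ -\frac I{\sigma^2}+W_t+(6n\Delta^2TR+4\Delta T)I\ \preceq\ -\frac I{2\sigma^2}.$$
Under this Hessian bound on a convex set, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}g\le2\sigma^2\mathbb E\|\nabla g\|^2$ for smooth $g$.

The posterior is even, while $f_i$ and linear functions are odd. Thus $\mathbb E(v^\top x)^2\le2\sigma^2$ for unit $x$, and $\mathbb Ef_i^2\le8\sigma^2R^2$. By Cauchy–Schwarz, $|\mathbb E[\tanh(f_i(v))\,v^\top x]|\le4\sigma^2R$. ∎

**Claim 2.** *With probability at least $0.95$, all times $t\le T$ are regular.*

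*Proof.* Work in the filtration of the learner's observations, with $v$ and the signs integrated out. Stop all sums at the first irregular time. We apply Freedman's inequality three times, each with $x=O(\Lambda)$ and total failure probability at most $0.01$.

First, by Claim 1, the drift of $b_{i,t}$ has norm at most $(T/n)\,4\sigma^2R\le R/2$. Its martingale part has increments at most $2$ and variation at most $T/n$. For large $K'$ this part has norm at most $R/2$, for all $i$.

Second, let $y_s=b_{i_s,s-1}$ and $Q_t=\sum_{s\le t}y_sy_s^\top$. Each summand has norm at most $R^2$ and conditional mean
$$\frac{A_{s-1}+W_{s-1}}n\preceq\frac{10T}{nd}I.$$
The martingale part of $Q_t$ thus has variation at most $10R^2T^2/(nd)$. By (6), $R^2\Lambda\lesssim T^2/(nd)$, and hence $\|Q_t\|\lesssim T^2/(nd)$.

Third, write $W_t=\sum_{s\le t}a_s(y_s\bar x_s^\top+\bar x_sy_s^\top)$, and now condition each summand on $i_s$ too. By Claim 1 and Cauchy–Schwarz, the drift has norm at most
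$$8\sigma^2R\sqrt{\|Q_t\|\,\|A_t\|}\lesssim T/\sqrt{nd}.$$
The martingale part has increments at most $4R$ and variation at most $2\|Q_t\|+2R^2\|A_t\|\lesssim\Lambda T^2/(nd)$. Therefore $\|W_t\|\lesssim\Lambda T/\sqrt{nd}$, with a constant that does not depend on $K$. For large $K$ this is below $w=K\Lambda T/(4\sqrt{nd})$.

On these three events the stopped processes satisfy both regularity conditions, so they never stop. ∎

For large $d$, $\mathbb E\|v\|\ge0.9\sigma\sqrt d$. When time $t-1$ is regular, Claim 1 bounds the posterior mean of $\|(I-P_t)v\|$ by $\sqrt{2\sigma^2d/8}=\sigma\sqrt d/2$. By Claim 2,
$$\mathbb E\|P_tv\|\ge0.9\sigma\sqrt d-0.05\Delta-0.5\sigma\sqrt d=0.3\sigma\sqrt d.$$
The best action in $C_t$ has mean payoff at least $\|P_tv\|/2$ for every user. By (7), the learner collects at most $\sum_t|v^\top\bar x_t|\le\sqrt{T\,v^\top A_Tv}\le6\sigma T$. Hence
$$\mathbb ER_T\ge(0.15\sqrt d-6)\,\sigma T\gtrsim d^{3/4}n^{1/4}\sqrt{T/\Lambda}.$$
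Taking the worst of the three constructions proves Theorem 2. ∎

### A.4 Proof of Theorem 3

Each context will encrypt the sign of its payoff under $m$ independent keys. We first make decryption a linear function of the context for most keys.

Let $k$ be the LWE dimension, and put
$$\eta=\gamma/4,\qquad L=\log_2q,\qquad p=kL,\qquad h=\lceil k^{1-\eta}\rceil,$$
$$m=\lceil k^{2\eta}\rceil,\qquad D=(2p)^{(2h+1)L},\qquad d=mD,\qquad J=\lceil e^{h^2/p}\rceil.$$
Then $\log d=k^{1-\eta+o(1)}$ and $\log J=k^{1-2\eta-o(1)}$. We have $2\eta<\gamma(1-\eta)$ and $1-2\eta>(1-\eta)(1-\gamma)$. So, for large $k$,
$$m\le(\log d)^\gamma,\qquad J\le d,\qquad\sqrt J/16\ge\exp\big((\log d)^{1-\gamma}\big).\tag{8}$$

**Linear decryption.** To encrypt a sign $\chi$, take a fresh sample and add $q/2$ to its last entry if $\chi=-1$. Call the result $(y,c)$. Decryption outputs $+1$ exactly when $c-y^\top s$ is within $q/4$ of $0$ modulo $q$. On an LWE sample it returns $\chi$ except with probability $e^{-\Omega(k^4)}$.

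Write the key as $p$ independent uniform bits $s_1,\dots,s_p$. Then $y^\top s\equiv\sum_r y'_rs_r \pmod q$, with coefficients $y_r'\in\{0,\dots,q-1\}$ computed from $y$. Expanding these coefficients in binary gives
$$y^\top s\equiv\sum_{l<L}2^lN_l(s)\pmod q,$$
where each $N_l$ is the sum of a known subset of the key bits.

Let $Z_l$ be the set of integers in $[0,p]$ within $h$ of the mean of $N_l$. Call the key *typical* for $y$ if $N_l(s)\in Z_l$ for all $l$. By Hoeffding's inequality, for each $y$ this fails with probability at most $2Le^{-2h^2/p}$.

Let $F(z)\in\{\pm1\}$ be the output of decryption when $N_l=z_l$ for all $l$. The polynomial
$$P(s)=\sum_{z\in\prod_lZ_l}F(z)\prod_{l<L}\ \prod_{z'\in Z_l\setminus\{z_l\}}\frac{N_l(s)-z'}{z_l-z'}$$
equals the decryption whenever the key is typical. Its degree is at most $2hL$, and there are at most $(p+1)^{2hL}\le D$ monomials of at most that degree. Its coefficients have absolute sum at most $(2h+1)^L(2p)^{2hL}\le D$. So we can write
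$$P(s)=\phi(y,c)^\top\psi(s),$$
where $\psi(s)\in\{0,1\}^D$ lists the monomials and $\|\phi(y,c)\|\le D$. The rational vector $\phi(y,c)$ can be computed in time $\mathrm{poly}(D)$ without the key.

**The reduction.** We are given $m$ streams. Either all are uniform, or all are LWE streams with independent keys $s^{(1)},\dots,s^{(m)}$. Let $n=d^a$, $T=d^b$ and $\Delta=\frac14\sqrt{nJ/T}\le d^{-3/2}/4$.

Give each user $J$ items, each with an independent uniform sign $\chi$. Encrypt the sign of an item once with each stream. Let its vector be $x=(\phi_1,\dots,\phi_m)/d$, formed from the $m$ ciphertexts, so that $\|x\|\le1$.

Simulate the learner for $T$ rounds. In each round draw a uniform user and one of that user's items uniformly, and offer the pair $(x,-x)$. If the learner picks $\pm x$, return a payoff in $\{-1,1\}$ with mean $\pm\Delta\chi$. Let $E$ be the fraction of rounds in which the chosen sign differs from $\chi$. Output "uniform" with probability $E$.

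If the streams are uniform, the vectors are independent of the signs. Lemma 6 with $s=1$ and $\pi=1/(nJ)$ gives $\mathbb E[E]\ge1/4$.

Suppose that the streams are LWE. A given key fails to be typical for some item of a given user with probability at most $2JLe^{-2h^2/p}\le e^{-h^2/(2p)}$. These failures are independent across keys. So the probability that all $m$ keys fail for some user is at most
$$n\,e^{-mh^2/(2p)}=n\,e^{-k^{1-o(1)}}=o(1).$$
All $nJm$ decryptions are also correct with probability $1-o(1)$.

On these events, assign each user $i$ an index $j$ whose key is typical for all of that user's items. Let $u_i$ equal $\Delta d\,\psi(s^{(j)})$ in block $j$ and zero elsewhere. Then $\|u_i\|\le\Delta d^{3/2}\le1$, and $u_i^\top x=\Delta\chi$ for every item of user $i$. The simulation is thus a valid instance with at most $m$ clusters and i.i.d. pairs $(i_t,C_t)$. Its regret is $2\Delta TE$.

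Suppose that, for all large $k$, the learner has expected regret at most $\Delta T/4$ on every such instance. Then $\mathbb E[E]\le1/8+o(1)$, and the test has advantage at least $1/10$. A hybrid argument over the $m$ streams distinguishes a single stream with advantage at least $1/(10m)\ge1/k$. The running time is $\mathrm{poly}(d)\le2^{k^{1-\eta/2}}$, which contradicts the assumption.

So, for infinitely many $k$, some instance has expected regret above $\Delta T/4=\sqrt{nJT}/16$. The theorem follows from (8). ∎

### A.5 Related Work

The model, and the idea of refining a partition through connected components, are due to Gentile et al. (2014). Later papers treat item-dependent clusters (Gentile et al., 2017), non-uniform arrivals (Li et al., 2019) and misspecified payoffs (Wang et al., 2023), under separation and diversity conditions. The closest is Li et al. (2025). For i.i.d. contexts and a known gap $\gamma$, they obtain $\tilde O(nd/(\lambda\gamma^2)+d\sqrt{mT})$, and they prove a similar bound for smoothed contexts.

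Gap-free bounds are known for $K$ fixed arms without features. Following Pal et al. (2023) and Lee et al. (2023), Lu and Zhang (2026) obtained the optimal rate $\tilde O(\sqrt{m(n+K)T})$, which is better than (1) in that special case. These methods rely on pulling the same arm repeatedly, which is impossible when the action set changes. Grouping users by frequency, as in Appendix A.2, follows Lee et al.

Arbitrary action sets can be handled if computation is ignored. The low-rank algorithm of Hu et al. (2021) solves a nonconvex least-squares problem and, in our notation, has regret $\tilde O(d\sqrt{mT}+\sqrt{mdnT})$. The reduction of Foster et al. (2020), run with exponential weights over a cover, gives $\tilde O(d\sqrt{mT}+\sqrt{dnT})$. Both allow user-dependent contexts. For user-blind contexts, fixed $m$ and large $n$, Theorem 1 improves on these rates by a factor $\sqrt d$ and runs in polynomial time.

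Several ingredients come from earlier work. Cross-product moment estimators for mixed linear regression appear in Kong et al. (2020), with isotropic random covariates. Debiased covariance estimates for bandit meta-learning appear in Peleg et al. (2021). Exploring with probability inversely proportional to the gap goes back to Abe and Long (1999) and Foster and Rakhlin (2020). Down-weighting samples of high leverage is used by He et al. (2022). The scale $\sqrt{nd}$ behind the middle term is the threshold for spiked covariance matrices (Baik et al., 2005). Interpolation over the typical values of a sum is taken from Alman and Williams (2017). Polynomial lifts were used for the hardness of learning halfspaces by Daniely (2016) and, from LWE, by Diakonikolas et al. (2022).

### A.6 Open Questions

Theorems 1 and 2 differ by a factor $\sqrt m$ in the middle term and $m^2$ in the last, and the exact dependence on $m$ is open. The lower bound for the middle term uses an adaptive adversary and large action sets, and we do not know whether both are needed. V-CLUB takes $\rho$ as an input and compares all pairs of users in a cluster, and we have not evaluated it experimentally. Finally, the gap in Theorem 3 is smaller than any power of $d$, and its number of clusters grows slowly with $d$. It would be interesting to obtain a polynomial gap with two clusters.
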